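# Superlinear convergence of an adaptive trust-region algorithm with an active radius

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive trust-region radius of Shi and Guo, computed along the steepest descent direction, is shorter than the Newton step unless the gradient is an eigenvector of the model matrix. Kamandi, Amini and Ahookhosh considered this radius too small near a solution and added a lower safeguard. We study their algorithm with the safeguard removed and the subproblems solved exactly. Consider strictly convex quadratics with condition number $\kappa$, the exact Hessian and a nonbinding cap on the radius. The constraint stays active, yet $k$ iterations multiply the gradient norm by at most $(\ln\kappa/k)^k$ in every dimension. The worst factor over all dimensions is $((\frac34+o(1))\ln\kappa/k)^k$ as $k\to\infty$. For strongly convex functions with a locally Lipschitz Hessian, the error is eventually at most $e^{-\alpha k^2}$ with the exact Hessian, and at most $k^{-\alpha k}$ with BFGS or modified BFGS matrices, for some $\alpha>0$ depending on the run. No bound on the quasi-Newton matrices is assumed.

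**Keywords** Unconstrained optimization · Trust-region method · Adaptive radius · Superlinear convergence · BFGS update

## 1 Introduction

Consider the problem of minimizing a twice continuously differentiable function $f:\mathbb R^n\to\mathbb R$. At a point $x_k$, with $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and a positive definite matrix $B_k$, a trust-region method [4] obtains a step $d_k$ from

$$\min\ m_k(d):=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\delta_k, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. For a fixed $\mu\in(0,1)$, the step is accepted if

$$r_k:=\frac{f_k-f(x_k+d_k)}{m_k(0)-m_k(d_k)}\ge\mu. \tag{2}$$

Adaptive methods compute the radius from the current model. Zhang et al. [13] used the norm of an inverse matrix. Shi and Guo [11] proposed the distance to the minimizer of the model along a descent direction $q_k$,

$$\sigma_k:=-\frac{g_k^Tq_k}{q_k^TB_kq_k}\,\|q_k\|. \tag{3}$$

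The choice $q_k=-B_k^{-1}g_k$ requires a linear solve. To avoid it, Kamandi et al. [6] introduced

$$q_k:=\begin{cases}-g_k&\text{if }k=0\text{ or }-g_k^Td_{k-1}\le\tau\|g_k\|\|d_{k-1}\|,\\ d_{k-1}&\text{otherwise,}\end{cases} \tag{4}$$

with a parameter $\tau$. The value $\tau=1$ gives $q_k=-g_k$. They also observed that (3) becomes small near a minimizer, which may increase the number of iterations. They therefore replaced $\sigma_k$ by $\max\{\sigma_k,\gamma\delta_{k-1}\}$ with $\gamma>1$.

There is a good reason for this concern. If $q_k=-g_k$, then $\sigma_k<\|B_k^{-1}g_k\|$ unless $g_k$ is an eigenvector of $B_k$, so the region excludes the Newton step. To our knowledge, the existing superlinear results for adaptive radii [1,5,11–13] all concern situations in which that step fits in the region. The most recent general treatment, by Rieussec and Bastin [8], likewise obtains fast convergence from eventual inactivity of the constraint. It shows that, for radii bounded by a multiple of $\|g_k\|$, inactivity can require the multiple to exceed a constant that depends on the solution. Regularized steps converge superlinearly when the regularization is driven to zero, as in the proximal point method [9], but nothing in (3) prescribes this. The following questions arise:

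- Does the algorithm of [6] converge only linearly when its safeguard is removed?
- How does its rate depend on the condition number and on the dimension?
- Does the answer change when $B_k$ is a quasi-Newton matrix?

**Content** We answer these questions for exact solutions of (1). The convergence is superlinear, because an active constraint turns the gradients into an inverse iteration, and (3) equals the Newton length on eigenvectors. For quadratics we find the dimension-free worst-case rate with its sharp asymptotic constant, and the exact rate on each fixed problem. For nonlinear functions we prove R-superlinear rates and show that only finitely many trial steps are rejected. The rate for BFGS has the same form $k^{-\alpha k}$ as the local rates known for full BFGS steps [10], although our exponent is not explicit. We borrow two tools: Akaike's representation of a gradient as a probability measure on the spectrum [2], and the trace–determinant function of Byrd and Nocedal [3].

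Section 2 states the algorithm and analyzes it on quadratic functions. Section 3 treats nonlinear functions, and Sect. 4 discusses the limits of the results.

## 2 The algorithm and its convergence on quadratic functions

The following is the algorithm of [6] without the term $\gamma\delta_{k-1}$.

```
Algorithm 1: adaptive trust-region algorithm without a lower safeguard
Input: x_0, positive definite B_0, δ̄ > 0, c, μ ∈ (0,1), τ ∈ (0,1];
k ← 0;
while g_k ≠ 0 do
    compute q_k by (4) and σ_k by (3);
    let p_k be the least integer p ≥ 0 such that the exact solution d_k
        of (1) with δ_k = c^p min{σ_k, δ̄} satisfies (2);
    x_{k+1} ← x_k + d_k; choose a positive definite B_{k+1}; k ← k+1;
end
```

The integer $p_k$ exists because the ratio tends to $1$ as the radius tends to zero. The solution of (1) is characterized by [4]

$$(B_k+\lambda_kI)d_k=-g_k,\qquad\lambda_k\ge0,\qquad\|d_k\|\le\delta_k,\qquad\lambda_k(\delta_k-\|d_k\|)=0, \tag{5}$$

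and the multiplier is a nonincreasing function of the radius. Throughout, $u_k=g_k/\|g_k\|$ and $\theta_k=\|g_{k+1}\|/\|g_k\|$. The letters $C$ and $\alpha$ denote positive constants that may change from line to line. We write $X\asymp Y$ when $X/C\le Y\le CX$.

Let $H$ be positive definite, with distinct eigenvalues $a_1<\dots<a_h$ and $\kappa=a_h/a_1$. For a probability measure $\nu$ of the variable $a\in[a_1,a_h]$, with expectation $\mathbb E$, put

$$\rho=\mathbb E\,a,\qquad V=\mathbb E\,(a/\rho-1)^2.$$

By Jensen's inequality $\mathbb E\,a^{-2}\ge\rho^{-2}$, with equality only for a point mass. Also $\mathbb E(a+\rho)^{-2}<\rho^{-2}$. Hence there is a unique $\lambda\in[0,\rho)$ such that

$$\mathbb E\,z^2=1,\qquad z:=\frac{\rho}{a+\lambda}.$$

It is zero exactly when $\nu$ is a point mass. We set $\theta=\lambda/\rho$ and $\nu^+=z^2\nu$, which is again a probability measure.

A unit vector $u$ defines such a measure: the weight of $a_i$ is the squared norm of the projection of $u$ on the corresponding eigenspace. We then write $\rho(u),\lambda(u),\theta(u)$, and

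$$F(u):=\rho(u)\,(H+\lambda(u)I)^{-1}u.$$

This is a unit vector whose measure is $\nu^+$. By the implicit function theorem, $\lambda(\cdot)$ and $F$ are smooth on the unit sphere, hence Lipschitz.

The quadratic case is described by the following assumption.

**(H0)** $f(x)=\frac12(x-x^*)^TH(x-x^*)$, $B_k=H$ for all $k$, and $\bar\delta\ge\|x_0-x^*\|$.

**Lemma 1** *Suppose that (H0) holds. For every $\tau\in(0,1]$ we have $\lambda_k=\lambda(u_k)$ and $\theta_k=\theta(u_k)$, and $u_{k+1}=F(u_k)$ unless $g_{k+1}=0$. If $g_0\neq0$ is not an eigenvector of $H$, then $\lambda_k>0$ for all $k$.*

*Proof* Every ratio equals $1$, so $p_k=0$. Assume that $q_k$ is a positive multiple of $-g_k$ and that $\|x_k-x^*\|\le\bar\delta$, as is the case for $k=0$. Then

$$\sigma_k=\|g_k\|/\rho(u_k)\le\|H^{-1}g_k\|=\|x_k-x^*\|\le\bar\delta.$$

Thus (5) gives $\lambda_k=\lambda(u_k)$ and $g_{k+1}=g_k+Hd_k=-\lambda_kd_k$, which yields the formulas. Unless $g_{k+1}=0$, both branches of (4) are again positive multiples of $-g_{k+1}$. Moreover, $x_{k+1}-x^*=\lambda_k(H+\lambda_kI)^{-1}(x_k-x^*)$, which completes the induction. Finally, $\nu^+$ and $\nu$ have the same support. □

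The next lemma shows that the multiplier is bounded by the decrease of the Rayleigh quotient.

**Lemma 2** *For every probability measure $\nu$ on $[a_1,a_h]$, with $D:=\frac12\mathbb E(1-z)^2$,*

$$\frac{\rho(\nu^+)}{\rho}=1-\theta-D,\qquad\theta=\mathbb E\Big[(1-z)^2\Big(\frac12+\frac1z\Big)\Big]. \tag{6}$$

*Moreover, $\theta\asymp V$ and $\lambda(\nu)\le C\lambda(\nu^+)$, with constants depending only on $\kappa$.*

*Proof* We have $a/\rho=1/z-\theta$ and $\mathbb Ez^2=1$. Therefore $\rho(\nu^+)/\rho=\mathbb Ez-\theta=1-D-\theta$. The second identity follows from $\mathbb E(1/z)=1+\theta$ and

$$(1-z)^2\big(\tfrac12+\tfrac1z\big)=\tfrac12z^2-\tfrac32+\tfrac1z.$$

Put $\chi=a/\rho$. Expanding $(\chi+\theta)^{-2}$ about $\chi=1$ and taking expectations gives

$$1-(1+\theta)^{-2}=3\,\mathbb E\big[(\xi+\theta)^{-4}(\chi-1)^2\big], \tag{7}$$

where $\xi$ lies between $1$ and $\chi$. The left side is in $[\frac34\theta,2\theta]$ and $\xi+\theta\in[1/\kappa,\kappa+1]$, so $\theta\asymp V$. Since $z\ge1/(\kappa+1)$, the variance of $\nu^+$ is at least $(\kappa+1)^{-2}$ times that of $\nu$. This gives the last claim. □

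For the nonlinear analysis we also need an estimate that is uniform in the starting vector.

**Lemma 3** *There are $C,\alpha>0$, depending only on $H$, such that $\prod_{j<N}\theta(F^ju)\le Ce^{-\alpha N^2}$ for all unit vectors $u$ and all $N\ge0$.*

*Proof* We may assume that $u$ is not an eigenvector. Let $w_i(j)$ be the weights of $F^ju$, and consider a pair $i<i'$ of positive weights. Each step multiplies $w_{i'}/w_i$ by

$$\Big(\frac{a_i+\lambda}{a_{i'}+\lambda}\Big)^2\le e^{-\beta},$$

where $\beta>0$ depends only on $H$, because $\lambda\le a_h$. Let $j_{ii'}$ be the first index at which this quotient is at most $1$. Then

$$w_i(j)w_{i'}(j)\le\min\{w_i/w_{i'},\,w_{i'}/w_i\}\le e^{\beta-\beta|j-j_{ii'}|}.$$

The variance equals $\sum_{i<i'}w_iw_{i'}(a_i-a_{i'})^2$. Hence Lemma 2 gives $\theta(F^ju)\le Ce^{-\beta\operatorname{dist}(j,J)}$, where $J=\{j_{ii'}\}$ has at most $h^2/2$ elements. If $N\ge2h^2$, at least half of the indices $j<N$ satisfy $\operatorname{dist}(j,J)\ge N/(4h^2)$. The remaining factors are less than $1$, and the result follows. □

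Let $W_k(\kappa)$ be the supremum of $\|g_k\|/\|g_0\|$ under (H0), taken over all dimensions, all $H$ with condition number at most $\kappa$, and all $x_0\ne x^*$. After termination we set $g_k=0$.

**Theorem 1** *Suppose that (H0) holds and $\kappa>1$.*

*(a) For every $k\ge1$, $\ W_k(\kappa)\le(1-\kappa^{-1/k})^k\le(\ln\kappa/k)^k$.*

*(b) $\lim_{k\to\infty}k\,W_k(\kappa)^{1/k}=\frac34\ln\kappa$.*

*(c) Suppose that $g_0$ has nonzero components in at least two eigenspaces, and let $b_1<b_2$ be the two smallest corresponding eigenvalues. Then $\theta_k\asymp(b_1/b_2)^{2k}$ and*

$$\ln\|g_k\|=-k^2\ln(b_2/b_1)+O(k).$$

*Proof* Let $\nu_j,\rho_j,V_j,D_j,z_j$ be the quantities attached to $u_j$, and put $\ell=\ln\kappa$. By (6),

$$\prod_{j<k}(1-\theta_j)\ge\frac1\kappa,\qquad\sum_{j<k}(\theta_j+D_j)\le\ell,\qquad\sum_{j<k}\lambda_j\le\rho_0. \tag{8}$$

*Part (a).* The arithmetic–geometric mean inequality gives $(\prod\theta_j)^{1/k}+(\prod(1-\theta_j))^{1/k}\le1$. Combine this with the first inequality in (8).

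*Upper bound in (b).* It suffices to consider runs with $\prod_{j<k}k\theta_j\ge(\ell/2)^k$. Since $|\ln t|\le2t-\ln t$, such runs satisfy

$$\sum_{j<k}|\ln(k\theta_j)|\le C_0k,\qquad C_0:=2\ell-\ln(\ell/2).$$

Fix a small $\eta>0$ and put $A=e^{1/\eta}$. Let $T$ be an integer, chosen below in terms of $\eta$ and $\kappa$. Call $j\in[T,k)$ *regular* if

$$k\theta_j\in[1/A,A],\qquad k\theta_{j-T}\in[1/A,A],\qquad\rho_{j-T}\le(1+\eta)\rho_j.$$

Each of the first two conditions fails at most $C_0\eta k$ times. The third fails at most $T\ell/\ln(1+\eta)$ times, because $\rho_j$ is nonincreasing and $\sum_j\ln(\rho_{j-T}/\rho_j)\le T\ell$. For large $k$, therefore, all but $3C_0\eta k$ of the indices $j<k$ are regular.

Let $j$ be regular and put $S=\{a\ge(1+\eta)^2\rho_j\}$. For $j-T\le i\le j$ we have $a\ge(1+\eta)\rho_i$ on $S$, hence $z_i\le(1+\eta)^{-1}$ there. Chebyshev's inequality and Lemma 2 give

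$$\nu_j(S)\le(1+\eta)^{-2T}\nu_{j-T}(S)\le(1+\eta)^{-2T}\eta^{-2}V_{j-T}\le C(1+\eta)^{-2T}\eta^{-2}A^2\theta_j.$$

On $S$ the integrand in (6) is at most $\kappa+2$. We can thus choose $T$ so that $S$ contributes at most $\eta\theta_j$ to that integral. Outside $S$ we have $1/z_j\le(1+\eta)^2+A/k\le1+4\eta$ for large $k$. It follows that

$$(1-\eta)\theta_j\le(3+8\eta)D_j.$$

By (8), the sum of $\theta_j$ over the regular indices is at most $\frac{3+8\eta}{4+7\eta}\ell\le(\frac34+2\eta)\ell$. The sum over the other indices is at most $\ell$. Let $\beta\le3C_0\eta$ be the proportion of these other indices. Applying the arithmetic–geometric mean inequality to each group, we obtain

$$k\Big(\prod_{j<k}\theta_j\Big)^{1/k}\le\Big(\frac{(\frac34+2\eta)\ell}{1-\beta}\Big)^{1-\beta}\Big(\frac\ell\beta\Big)^\beta,$$

where the last factor is $1$ if $\beta=0$. The right side tends to $\frac34\ell$ as $\eta\to0$, uniformly in $\beta\le3C_0\eta$.

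*Lower bound in (b).* The numbers $\theta_0,\dots,\theta_{k-1}$ depend continuously on $\nu_0$ in the weak topology. Finitely supported measures on $[1,\kappa]$ are weakly dense, and each is realized by a diagonal $H$. We may therefore start from any probability measure on $[1,\kappa]$.

Fix $\eta\in(0,\frac12)$ and put

$$v=\frac{(1-2\eta)\ell}{2k},\qquad t_j=(1-\eta)\ell-2jv\in[\eta\ell,(1-\eta)\ell]\quad(0\le j\le k).$$

Under $\nu_0$, let $t=\ln a$ have density proportional to $\exp(-(t-t_0)^2/(2v))$ on $[0,\ell]$. Under $\nu_j$, its density is then proportional to

$$\exp\Big(-\frac{(t-t_j)^2}{2v}-\varphi_j(t)\Big),\qquad\varphi_j(t)=2\sum_{i<j}\ln(1+\lambda_ie^{-t}).$$

By (8), $|\varphi_j'|\le2\kappa$. Hence $Y=(t-t_j)/\sqrt v$ has density proportional to $\exp(-Y^2/2+O(\sqrt v\,|Y|))$ on an interval containing $[-\eta\ell/\sqrt v,\eta\ell/\sqrt v]$. By dominated convergence, each moment of $Y$ tends to the standard normal moment as $k\to\infty$, uniformly in $j<k$.

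Since $ae^{-t_j}=1+\sqrt v\,Y+O(vY^2)$, we get $V_j=(1+o(1))v$ and $\mathbb E|a/\rho_j-1|^3=O(v^{3/2})$. Lemma 2 gives $\theta_j=O(v)$, and then (7) gives $\theta_j=(\frac32+o(1))v$. Thus $k\theta_j\to\frac34(1-2\eta)\ell$ uniformly in $j<k$. Now let $\eta\to0$.

*Part (c).* Let $b$ be an eigenvalue of positive weight. After $k$ steps, the quotient of the weights of $b$ and $b_1$ has been multiplied by

$$\prod_{j<k}\Big(\frac{b_1+\lambda_j}{b+\lambda_j}\Big)^2\asymp(b_1/b)^{2k},$$

because $\sum\lambda_j<\infty$. Hence $\theta_k\asymp V_k\asymp(b_1/b_2)^{2k}$. Summing the logarithms completes the proof. □

## 3 Convergence analysis for nonlinear functions

Let $y_k=g_{k+1}-g_k$. We consider the modified BFGS update of Li and Fukushima [7],

$$B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_k^*(y_k^*)^T}{d_k^Ty_k^*},\qquad y_k^*=y_k+\bar C\|g_k\|^\omega d_k, \tag{9}$$

with $\bar C\ge0$ and $\omega>0$. The case $\bar C=0$ is BFGS. The additional term that corrects negative curvature in [6,7] vanishes for large $k$ under (H1) below. The exponent is printed as $-\omega$ in [6]. We take it positive, as in [7], since otherwise $B_k$ becomes unbounded as $g_k\to0$.

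We assume that Algorithm 1 generates an infinite sequence and that the following conditions hold.

**(H1)** The Hessian of $f$ is locally Lipschitz. It is positive definite on a compact convex set $\Omega$ that contains a stationary point $x^*$ and all $x_k$ with $k$ large.

**(H2)** Either (N) $B_k=\nabla^2f(x_k)$ for all large $k$, or (Q) $B_{k+1}$ is given by (9) for all large $k$.

The set $\Omega$ exists for every starting point if $f$ is strongly convex. It also exists whenever the iterates converge to a stationary point with a positive definite Hessian.

From now on $H=\nabla^2f(x^*)$, finitely many initial iterations are discarded, and constants may depend on the run. By (H1),

$$f_k-f(x^*)\asymp\|g_k\|^2\asymp\|x_k-x^*\|^2. \tag{10}$$

The first lemma bounds the multiplier without assuming that $B_k$ is bounded.

**Lemma 4** *Suppose that (H1) and (H2) hold, and let $A\ge1$. There are $C,\alpha>0$ with the following property. If $\|B_kd_k\|\le A\|d_k\|$ and $d_k^TB_kd_k\ge\|d_k\|^2/A$, then*

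$$\lambda_k\le C(1+\|B_k\|^{1/3}),\qquad f_k-f_{k+1}\ge\frac{\alpha\,(f_k-f(x^*))}{1+\|B_k\|^{1/3}}.$$

*Proof* By (5),

$$m_k(0)-m_k(d_k)=\tfrac12d_k^TB_kd_k+\lambda_k\|d_k\|^2. \tag{11}$$

For the first claim we may assume $\lambda_k>0$. Then $\|d_k\|=\delta_k$ and $\lambda_k\delta_k\le\|g_k\|$. There are four cases.

(i) Let $p_k\ge1$, and let $d'$ be the rejected step for the radius $\delta_k/c$. Let $M$ bound $\|\nabla^2f\|$ within distance $\bar\delta$ of $\Omega$. Since $B_k$ is positive definite, $f(x_k+d')\le m_k(d')+\frac M2\|d'\|^2$. The rejection and (11) imply

$$(1-\mu)\lambda_k\delta_k^2\le(1-\mu)(m_k(0)-m_k(d'))<\frac{M\delta_k^2}{2c^2},$$

so $\lambda_k\le C$.

(ii) If $\delta_k=\bar\delta$, then $\lambda_k\le\|g_k\|/\bar\delta\le C$.

(iii) If $\delta_k=\sigma_k$ and (4) selects $d_{k-1}$, then $\lambda_k\le d_{k-1}^TB_kd_{k-1}/(\tau\|d_{k-1}\|^2)\le C$. In case (Q) the last step uses $B_kd_{k-1}=y_{k-1}^*$.

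(iv) If $\delta_k=\sigma_k$ and $q_k=-g_k$, we use $g_k=-B_kd_k-\lambda_kd_k$ to get

$$\lambda_k^3\delta_k^2\le\frac{\|g_k\|^3}{\delta_k}=g_k^TB_kg_k\le2A^2\|B_k\|\delta_k^2+2A\lambda_k^2\delta_k^2.$$

This proves the first claim. Next, $\|g_k\|\le(A+\lambda_k)\|d_k\|$, so (11) is at least $\|g_k\|^2/(2A^2(A+\lambda_k))$. The second claim follows from (2) and (10). □

We measure the deviation from the quadratic case by

$$\varepsilon_k:=\frac{\|(B_k-H)d_k\|+\|y_k-Hd_k\|}{\|d_k\|}+\|B_{k+1}-B_k\|.$$

In case (Q), the next proof combines Lemma 4 with the technique of [3].

**Lemma 5** *Suppose that (H1) and (H2) hold. Then $x_k\to x^*$, and the sequences $B_k$, $B_k^{-1}$ and $\lambda_k$ are bounded. In case (N), $\varepsilon_k\le Ce^{-\alpha k}$. In case (Q), $\sum_k\varepsilon_k^2<\infty$.*

*Proof* In case (N), Lemma 4 applies at every iteration with bounded $B_k$. Hence $\|x_k-x^*\|\le Ce^{-\alpha k}$, and the claims follow from the Lipschitz continuity of the Hessian.

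In case (Q) we have $y_k^*=\bar H_kd_k$, where

$$\bar H_k=\int_0^1\nabla^2f(x_k+td_k)\,dt+\bar C\|g_k\|^\omega I$$

has its eigenvalues in a fixed compact subset of $(0,\infty)$. Put $\psi(B)=\operatorname{tr}B-\ln\det B\ge\frac12\operatorname{tr}B$, and

$$b_k=\frac{d_k^TB_kd_k}{\|d_k\|^2}\le\beta_k=\frac{\|B_kd_k\|^2}{d_k^TB_kd_k}.$$

Since $\det B_{k+1}=\det B_k\cdot d_k^Ty_k^*/d_k^TB_kd_k$, we have

$$\psi(B_{k+1})-\psi(B_k)=\Big[\frac{\|y_k^*\|^2}{d_k^Ty_k^*}-\ln\frac{d_k^Ty_k^*}{\|d_k\|^2}\Big]-[\beta_k-\ln b_k]. \tag{12}$$

The first bracket is bounded, and the second is at least $\beta_k/2$. Thus $\|B_k\|\le Ck$ and $\sum_{j<k}(\beta_j-\ln b_j)\le Ck$.

At least half of the indices $j<k$ therefore satisfy $\beta_j-\ln b_j\le2C$. For these, $\beta_j\le4C$ and $b_j\ge e^{-2C}$, so Lemma 4 applies with a fixed $A$. We obtain $f_k-f(x^*)\le C\exp(-\alpha k^{2/3})$. By (10), the numbers $e_k=\|\bar H_k-H\|$ are summable.

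Now replace $B_k,d_k,y_k^*$ by $H^{-1/2}B_kH^{-1/2}$, $H^{1/2}d_k$, $H^{-1/2}y_k^*$. The rank-two formula in (9) is unchanged, and so is (12). In the new variables the first bracket is $1+O(e_k)$, whence

$$\psi(B_{k+1})-\psi(B_k)=O(e_k)-(b_k-1-\ln b_k)-(\beta_k-b_k).$$

Both subtracted terms are nonnegative. Hence they are summable and $\psi(B_k)$ is bounded, which bounds $B_k$ and $B_k^{-1}$. It follows that

$$\frac{\|(B_k-I)d_k\|^2}{\|d_k\|^2}=b_k(\beta_k-b_k)+(b_k-1)^2$$

is summable.

We return to the original variables. The two rank-one terms in (9) differ by at most $C\|y_k^*-B_kd_k\|/\|d_k\|$, and $\|y_k-Hd_k\|/\|d_k\|$ is summable. Thus $\sum\varepsilon_k^2<\infty$. Finally, Lemma 4 now applies at every iteration and bounds $\lambda_k$. □

By Lemma 5, $\|d_k\|\asymp\|g_k\|$ and $\sigma_k\to0$. Moreover, (5) gives

$$\|g_{k+1}+\lambda_kd_k\|=\|y_k-B_kd_k\|\le\varepsilon_k\|d_k\|. \tag{13}$$

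Lemma 5 controls $B_k$ only along accepted steps, whereas a rejected step generally has a different direction. The next lemma closes this gap. While the constraint is active, the accepted steps span a Krylov space that contains the rejected step in the limit.

**Lemma 6** *Suppose that (H1) and (H2) hold. Then $p_k=0$ and $\delta_k=\sigma_k$ for all large $k$.*

*Proof* Assume that $p_k\ge1$ for infinitely many $k$. Let $d_k'$ be a rejected step, with multiplier $\lambda_k'\le\lambda_k$. Pass to a subsequence on which

$$B_k\to B,\qquad\lambda_k'\to\lambda',\qquad u_{k+i}\to v_i,\qquad\lambda_{k+i}\to\Lambda_i\quad(0\le i\le n).$$

Since $\varepsilon_k\to0$, also $B_{k+i}\to B$. Hence

$$-\frac{d_{k+i}}{\|g_{k+i}\|}\to w_i:=(B+\Lambda_iI)^{-1}v_i,\qquad-\frac{d_k'}{\|g_k\|}\to w':=(B+\lambda'I)^{-1}v_0,$$

and $(B-H)w_i=0$ for each $i$.

It suffices to prove $(B-H)w'=0$. Indeed, the actual and predicted reductions for $d_k'$ then differ by $o(\|d_k'\|^2)$, while the predicted reduction is at least $\alpha\|d_k'\|^2$ by (11). The ratio tends to $1$, contradicting the rejection.

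If $\Lambda_0=0$, then $w'=w_0$. If $v_0$ is an eigenvector of $B$, then $w'$ is parallel to $w_0$. In both cases we are done.

In the remaining case we show by induction that, for every $i\le n$, we have $\Lambda_i>0$ and $v_i$ is not an eigenvector of $B$. Suppose that this holds for some $i<n$. By (13), $v_{i+1}=w_i/\|w_i\|$, which is not an eigenvector. For either branch of (4), the direction of $q_{k+i+1}$ tends to $-v_{i+1}$. Since $\|d_{k+i+1}\|\le\sigma_{k+i+1}$, we get

$$\|w_{i+1}\|\le\frac1{v_{i+1}^TBv_{i+1}}<\|B^{-1}v_{i+1}\|.$$

Thus $\Lambda_{i+1}>0$, which completes the induction.

Consequently $v_1,\dots,v_n\in\ker(B-H)$, and $v_i$ is a nonzero multiple of $(B+\Lambda_iI)v_{i+1}$ for $i<n$. So $v_1,\dots,v_n$ span the same space as $v_n,Bv_n,\dots,B^{n-1}v_n$. By the Cayley–Hamilton theorem this space is invariant under $B$. It therefore contains $v_0$ and $w'$, and $(B-H)w'=0$. □

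When $\lambda_k$ is comparable to $\varepsilon_k$, relation (13) no longer determines the direction of $g_{k+1}$, and the inverse iteration may restart. The following estimate allows arbitrarily many restarts.

**Lemma 7** *Suppose that (H1) and (H2) hold. There are $K>1$ and $\alpha>0$ such that, for all sufficiently large $k$ and $T$,*

$$\max_{k\le j<k+T}\varepsilon_j\le K^{-5T}\quad\Longrightarrow\quad\|g_{k+T}\|\le e^{-\alpha T^2}\|g_k\|.$$

*Proof* Put $\eta=K^{-5T}$ and $\zeta=K^{-2T}$. Until $K$ is chosen, constants do not depend on $K$ or $T$. Call an index $j$ of the window $[k,k+T)$ *small* if $\lambda_j\le\zeta$, and *large* otherwise. For all indices of the window, (5) and (13) give

$$\theta_j\le C(\lambda_j+\eta)\le C,\qquad d_j/\|g_j\|=-(H+\lambda_jI)^{-1}u_j+O(\eta). \tag{14}$$

*One large index.* If $j$ is large, (13) gives $u_{j+1}=-d_j/\|d_j\|+O(\eta/\zeta)$. Therefore

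$$u_{j+1}=\frac{(H+\lambda_jI)^{-1}u_j}{\|(H+\lambda_jI)^{-1}u_j\|}+O(\eta/\zeta). \tag{15}$$

For either branch of (4), the direction of $q_{j+1}$ is within $O(\eta/\zeta)$ of that of $d_j$. Also $\|(B_{j+1}-H)d_j\|\le\eta\|d_j\|$. Lemma 6 then yields

$$\delta_{j+1}/\|g_{j+1}\|=1/\rho(u_{j+1})+O(\eta/\zeta).$$

Suppose that $j+1$ is in the window, and let $\phi(t)=\|(H+tI)^{-1}u_{j+1}\|$. Recall that $\phi(\lambda(u_{j+1}))=1/\rho(u_{j+1})$. By (5) and (14), either

$$\lambda_{j+1}>0\quad\text{and}\quad\phi(\lambda_{j+1})=\phi(\lambda(u_{j+1}))+O(\eta/\zeta),$$

or

$$\lambda_{j+1}=0\quad\text{and}\quad\phi(0)\le\phi(\lambda(u_{j+1}))+O(\eta/\zeta).$$

On bounded subsets of $[0,\infty)$, $\phi'$ is negative and bounded away from zero. In both cases,

$$\lambda_{j+1}=\lambda(u_{j+1})+O(\eta/\zeta). \tag{16}$$

*A block of large indices.* Let $i,\dots,i+N$ be a maximal block of consecutive large indices, and put $v=u_{i+1}$. By (15) and (16), $u_{j+1}=F(u_j)+O(\eta/\zeta)$ for $i<j\le i+N$. Since $F$ and $\lambda(\cdot)$ are Lipschitz,

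$$|\lambda_{i+1+t}-\lambda(F^tv)|\le C_1^T\eta/\zeta\le\zeta/2 \tag{17}$$

whenever $0\le t\le N$ and $i+1+t$ is in the window. The last inequality holds once $K\ge2C_1$. We also choose $K$ at least as large as the constant in the inequality $\lambda(u)\le C\lambda(F(u))$ of Lemma 2.

Split the window after its last small index, into parts of lengths $N_1$ and $N_2$. If there is no small index, take $N_1=0$.

*The first part.* Here every block is followed by a small index, so (17) gives $\lambda(F^Nv)\le\frac32\zeta$. Going backwards with Lemma 2 and using (17) again, we obtain

$$\lambda_{i+1+t}\le2K^T\zeta=2K^{-T}\qquad(0\le t\le N).$$

Thus $\theta_j\le CK^{-T}$ throughout this part, except possibly at the first index of each block. These exceptions make up at most half of the part. The product of the $\theta_j$ over it is at most $C^{N_1}K^{-TN_1/2}$.

*The second part.* This part is empty or a single block. For $0\le t<N_2-1$ we have $\lambda_{i+1+t}>\zeta\ge\eta$. Hence (14) and (17) give $\theta_{i+1+t}\le C\theta(F^tv)$. By Lemma 3, the product over this part is at most $C^{N_2}e^{-\alpha N_2^2}$.

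One of $N_1,N_2$ is at least $T/2$. The whole product is therefore at most $C^Te^{-\alpha T^2}$, and for large $T$ the factor $C^T$ is absorbed by decreasing $\alpha$. □

We can now state the rates for nonlinear functions.

**Theorem 2** *Suppose that Algorithm 1, with any $\tau\in(0,1]$, generates an infinite sequence and that (H1) and (H2) hold. Then only finitely many trial steps are rejected. Moreover, there is $\alpha>0$ such that, for all large $k$,*

$$\|x_k-x^*\|\le e^{-\alpha k^2}\quad\text{in case (N)},\qquad\|x_k-x^*\|\le k^{-\alpha k}\quad\text{in case (Q)}.$$

*In particular, if $f$ is strongly convex with a locally Lipschitz Hessian, these conclusions hold for every $x_0$ and, in case (Q), for every positive definite $B_0$.*

*Proof* The first assertion is Lemma 6.

In case (N), take $T=\lfloor\beta k\rfloor$ with $\beta>0$ small. By Lemma 5, $\varepsilon_j\le K^{-5T}$ for all $j\ge k-T$ when $k$ is large. Lemma 7 gives $\|g_k\|\le e^{-\alpha T^2}\|g_{k-T}\|$, and (10) gives the claim.

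In case (Q), take $T=\lfloor\ln k/(20\ln K)\rfloor$, so that $K^{-5T}\ge k^{-1/4}$. Since $\sum\varepsilon_j^2<\infty$, at most $C\sqrt k$ indices satisfy $\varepsilon_j>k^{-1/4}$. For large $k$, the interval $[0,k)$ therefore contains at least $k/(2T)$ disjoint windows to which Lemma 7 applies. By (10), each of them multiplies $f_j-f(x^*)$ by at most $Ce^{-2\alpha T^2}$, and the other iterations do not increase this quantity. Hence

$$f_k-f(x^*)\le C\big(Ce^{-2\alpha T^2}\big)^{k/(2T)}\le e^{-\alpha'k\ln k}$$

for some $\alpha'>0$, and (10) completes the proof. □

## 4 Concluding remarks

With exact subproblem solutions, the safeguard of [6] is not needed for superlinear convergence in the settings above. Removing it does cost quadratic convergence: Theorem 1(c) shows that the form $e^{-\alpha k^2}$ in Theorem 2 cannot be improved.

Two observations under (H0) show that the hypotheses matter. First, the radius (3) lies exactly at a threshold. If it is multiplied by any $\beta<1$, the induction in Lemma 1 still gives $\sigma_k\le\|x_k-x^*\|$. Then $\|x_{k+1}-x^*\|\ge(1-\beta)\|x_k-x^*\|$, and superlinear convergence is impossible.

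Second, the Steihaug–Toint solver used in the experiments of [6] cannot replace the exact one. When $q_k=-g_k$, its first iterate is the Cauchy point, which already lies on the boundary and is returned. The next gradient is orthogonal to this step, so (4) again selects the negative gradient. Without the safeguard the method is then exactly steepest descent with exact line searches, so with this solver the concern of [6] is justified.

For nonlinear functions we have proved R-superlinear rates only, and we do not claim that the rate in case (Q) is sharp. It remains open how accurately (1) must be solved for these rates to persist.
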